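# Parallel PAExact Learning by Counting Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Jackson, and Tamon proved that random counterexamples allow monotone conjunctions to be learned efficiently in parallel with negligible error. We give a simpler proof. It uses no generalization bound, no union bound, and no accuracy guarantee for an individual round. A conjunction can lose at most $n$ variables, and this alone bounds the expected *sum* of the factors by which the rounds multiply the error. The inequality of arithmetic and geometric means then bounds their *product*. A short refinement also reduces the number of queries per round from order $n\log n$ to order $n$, with the same error and number of rounds.

## 1 Introduction

Suppose that a device works exactly when certain of its $n$ switches are on, and that you want to know which ones. You may propose a rule to a team of testers, each of whom reports a setting on which the rule is wrong. One tester can lead you to the answer in $n$ rounds. Can a large team do it much faster?

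If the reports are chosen maliciously, polynomially many testers cannot bring the time down to polylogarithmic [4]. Bshouty, Jackson, and Tamon [6] showed that they can if the reports are random and negligible error is tolerated. This is their Probably Almost Exactly Correct (PAExact) model. Their paper contains several theorems, and our subject is the one behind the parallel results featured in its abstract: the parallel learnability of monotone conjunctions [6, Theorem 7].

The simplest earlier proof we know is the original one. It treats each round as a PAC learning problem under a new induced distribution. The Occam bound [2], applied to all $2^n$ conjunctions, shows that a round divides the error by $\ln n$ except with probability $\delta/\ln n$, and a union bound combines the rounds. The route through a general one-sided PAC learner [6, Theorem 9] has the same structure. Later, Bshouty and Gavinsky [5] and Głuch and Urbanke [7] treated general classes by more elaborate boosting arguments. Work on exact identification from random counterexamples [1, 3] bounds the number of sequential queries, and for conjunctions those bounds are linear in $n$.

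We replace the round-by-round analysis with one count. Suppose that each round asks $m$ queries and that round $k$ multiplies the error by $\rho_k$. In expectation, this round deletes at least $m\,\mathbf{E}[\rho_k]$ variables from the hypothesis. There are only $n$ variables, so

$$\mathbf{E}[\rho_1+\cdots+\rho_r]\le n/m .$$

If the sum is at most $1$, then the product is at most $r^{-r}$. For $r=\lceil\ln n\rceil$ this gives the error bound $n^{-\ln\ln n}$ of [6].

Several ingredients are borrowed. The algorithm is Valiant's elimination rule [9], run in batches as in [6], and the expression of the final error as a product also comes from [6]. Charging the errors of intermediate hypotheses to a mistake bound is the idea of Littlestone's online-to-batch conversion [8]. A version for nested error sets and a single i.i.d. sample appears in [10, Lemma 15]. The step we have not seen elsewhere is to charge the error *ratios* of all the rounds to one mistake bound and then pass from their sum to their product.

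Section 3 proves the theorem in full. Section 4 sharpens the resource bounds so that they match or improve those of [6], and recovers the consequences for DNF.

## 2 Preliminaries

The instance space is $\{0,1\}^n$, with $n\ge 3$. A *monotone conjunction* is the AND of a subset of the variables $v_1,\dots,v_n$, and its *size* is the number of variables in it. (If the constant **false** is also admitted as a target, one preliminary query with that hypothesis either yields a hypothesis of error zero or rules this target out.)

Fix a target $f$ and an arbitrary distribution $D$, both unknown to the learner. The *error set* of a hypothesis $h$ is $\{x: h(x)\ne f(x)\}$, and $\mathrm{err}(h)$ is its probability under $D$. Given $h$, the oracle $EQ_{D,f}$ answers "yes" if $\mathrm{err}(h)=0$. Otherwise it returns a *counterexample*, drawn from $D$ conditioned on the error set of $h$. Every call uses fresh randomness. As in [6], the processors share a memory and may call the oracle simultaneously, and a call takes unit time.

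**Definition 1** (*Efficient parallel PAExact learning* [6]) An algorithm is an *efficient parallel PAExact learner* for a class $C$ if there is a function $q$, superpolynomial in both arguments, such that the following hold for every $f\in C$, every $D$, and every $0<\delta<1$.

- With probability at least $1-\delta$, the output $h$ satisfies $\mathrm{err}(h)\le 1/q(n,\mathit{size}(f))$.
- The number of processors is polynomial in $n$, $\mathit{size}(f)$, and $1/\delta$.
- The time and the number of queries per processor are polylogarithmic in these parameters.

Since $\mathit{size}(f)\le n$ for our targets, error $n^{-\ln\ln n}$ suffices: take $q(n,s)=t^{\ln\ln t}$ with $t=\max(n,s)$.

## 3 Parallel Learnability

The learner is shown in Figure 1. A round in which the oracle answers "yes" leaves $h$ unchanged.

> **Input:** Oracle $EQ_{D,f}$, batch size $m$, number of rounds $r$.
>
> **Output:** A monotone conjunction $h$.
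>
> 1. $h\leftarrow v_1\wedge\cdots\wedge v_n$
> 2. **for** $k=1,\dots,r$
> 3. &emsp;Make $m$ simultaneous calls to $EQ_{D,f}(h)$
> 4. &emsp;Delete from $h$ every variable that is $0$ in some counterexample
> 5. **end for**

Figure 1: Elimination in batches.

**Theorem 1** *Monotone conjunctions have an efficient parallel PAExact learner. Specifically, with $m=\lceil n/\delta\rceil$ and $r=\lceil\ln n\rceil$, the algorithm of Figure 1 reaches error at most $n^{-\ln\ln n}$ with probability at least $1-\delta$. It uses $nm$ processors and time $O(r\log m)$.*

**Proof** While $h$ contains all the variables of $f$, every counterexample satisfies $f$ and so deletes none of them. Hence $h$ always implies $f$, and its error set $\{x: f(x)=1,\ h(x)=0\}$ can only shrink. Let $\epsilon_k$ be the error after $k$ rounds. Put $\rho_k=\epsilon_k/\epsilon_{k-1}$, reading $0/0$ as $0$ here and below.

Imagine that the answers within each round are applied one at a time, in a fixed order. Call an answer *useful* if it deletes a variable that the earlier answers had left in place. At most $n$ answers in the entire run are useful.

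Consider any one answer in round $k$, and let $g$ be the conjunction left by all earlier answers. The answer is useful exactly when it lies in the error set of $g$. It is drawn from a superset of that set, of weight $\epsilon_{k-1}$. So in every run,

$$\Pr[\text{useful}\mid\text{earlier answers}]=\frac{\mathrm{err}(g)}{\epsilon_{k-1}}\ \ge\ \frac{\epsilon_k}{\epsilon_{k-1}}=\rho_k. \tag{1}$$

Taking expectations and summing over all $mr$ answers gives

$$n\ \ge\ m\,\mathbf{E}[\rho_1+\cdots+\rho_r].$$

By Markov's inequality, $\rho_1+\cdots+\rho_r\le 1$ except with probability at most $n/m\le\delta$. In that case the inequality of arithmetic and geometric means yields

$$\epsilon_r=\epsilon_0\,\rho_1\cdots\rho_r\le\left(\frac{\rho_1+\cdots+\rho_r}{r}\right)^{r}\le r^{-r}\le n^{-\ln\ln n}. \tag{2}$$

Finally, a round consists of $m$ simultaneous queries followed by $n$ separate ANDs of $m$ bits each. With one processor per bit, binary trees compute these in time $O(\log m)$. The total time is $O(\log n\,\log(n/\delta))$, and each processor makes at most $r$ queries. $\square$

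## 4 Refinements

Theorem 1 already meets Definition 1, which allows the number of processors to be polynomial in $1/\delta$. The batches in [6], however, grow only logarithmically in $1/\delta$. Our count gives this too, if Markov's inequality is applied to an exponential in the manner of [8].

**Theorem 2** *Let $L=2\ln(2^n/\delta)$. For all $m,r\ge1$, with probability at least $1-\delta$ the output of Figure 1 satisfies*

$$\mathrm{err}(h)\le\left(\frac{L}{mr}\right)^{r}.$$

**Proof** Number the answers $j=1,\dots,mr$. Let $I_j$ indicate that answer $j$ is useful, and let $p_j$ be the conditional probability of this event given the earlier answers. Given those answers, $2^{-I_j}$ has mean $1-p_j/2\le e^{-p_j/2}$. Removing factors from last to first, we see that

$$Z=\prod_{j=1}^{mr}2^{-I_j}e^{p_j/2}$$

has mean at most $1$. Thus $Z\le1/\delta$ with probability at least $1-\delta$.

In every run, $\sum_j I_j\le n$, and (1) gives $\sum_j p_j\ge m\sum_k\rho_k$. Therefore $Z\le 1/\delta$ implies $\sum_k\rho_k\le L/m$. The first inequality of (2) completes the proof. $\square$

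Taking $m=\lceil L\rceil$ and $r=\lceil\ln n\rceil$ gives error at most $n^{-\ln\ln n}$ in time $O(\log n\log m)$ on $nm$ processors, as in [6]. The batch size is now $O(n+\log(1/\delta))$, whereas in [6] it is of order $n\log n$ even for constant $\delta$.

Alternatively, take $r=\lceil(\log_2 n)^2\rceil$ and $m=\lceil 2L/r\rceil$. The time remains polylogarithmic, the error is at most $n^{-\log_2 n}$, and all the processors together make only $O(n+\log(1/\delta))$ queries.

The other Boolean classes treated in [6] follow by the standard change of variables used there.

**Corollary 3** *For every constant $d\ge1$, the classes $d$-CNF and $d$-DNF, monotone or not, have efficient parallel PAExact learners. In particular, so do arbitrary conjunctions.*

**Proof** A $d$-CNF is a monotone conjunction of some of the $N=O(n^d)$ clauses with at most $d$ literals. Run Figure 1 with these clauses as the variables, evaluating all of them in parallel on each counterexample. The analysis holds for every distribution on the values of the variables, so it applies with $N$ in place of $n$. Both $n$ and the number of clauses in the target are at most $N$, so error $N^{-\ln\ln N}$ meets Definition 1.

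If $f$ is a $d$-DNF, learn the $d$-CNF $\neg f$ and negate the output. A query with $h$ for the target $\neg f$ is simulated by $EQ_{D,f}(\neg h)$, because the two error sets coincide. $\square$

## 5 Further Work

The argument suggests two questions.

- For constant $\delta$, Theorem 2 gives error $(O(n/Q))^r$ from $Q$ queries divided into $r$ equal batches. For which values of $Q$ and $r$ can a learner with arbitrary hypotheses do better?
- Our count needs a bound on the number of times the hypothesis can change. It therefore does not replace the general criteria of [6, Theorems 8 and 9], the second of which covers real intervals. Is there a single count over the whole run that handles such classes as well?
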